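\documentclass[12pt]{article}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{lmodern}
\usepackage[hidelinks]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assume}{Assumption}

\DeclareMathOperator{\Exp}{\mathbf E}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\let\Pr\relax
\DeclareMathOperator{\Pr}{\mathbf{Pr}}
\newcommand{\dd}{\mathrm d}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\MKW}{\mathrm{MK/W}}
\newcommand{\MD}{\mathrm{MD}}
\newcommand{\Lip}{\mathrm{Lip}}

\title{A short proof that covariate balance bounds\\ the bias of a linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Choi2025} justifies the design phase of an observational study by showing that the bias of a regression coefficient is an inner product of model misspecification and covariate imbalance, and hence is at most the product of their sizes. We give a simpler proof under the same assumptions. The representation comes from averaging the regression equation within each treatment group, and the bounds from integrating pointwise relations. We also replace the longest proof in that paper, which concerns a nearest-neighbor variance estimator, with a direct calculation of a mean and a variance. This last result needs a limit on how often one unit serves as a neighbor. The original proof takes such a limit for granted. We use a weaker one, and show by example that it cannot be dropped.
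\end{abstract}

\newpage
\begin{quote}
``For objective causal inference, design trumps analysis.''\\
---Donald Rubin \citep[title]{Rubin2008}
\end{quote}

\section{Introduction}

\citet{ImbensRubin2015} advise researchers to balance their treated and untreated groups before looking at any outcome. \citet{Choi2025} explains what this ``design phase'' achieves when the analysis that follows is a linear regression. The main theorem of that paper represents the gap between the regression coefficient $\beta$ and the treatment effect parameter $\tau$ as
\begin{align*}
\beta-\tau=\int h\,\dd(G^1-G^0),
\end{align*}
where $h$ is the error of the regression function for the untreated, and $G^1$ and $G^0$ are the distributions of the controls in the two groups. It follows that $|\beta-\tau|\leq mc$ for several pairs of a misspecification measure $m$ and an imbalance measure $c$.

In this paper, we give a simpler proof of the representation and its bounds. To see the idea, let $f(x,0)$ be the mean outcome of untreated units with controls $x$, and let $E$ be the regression error. The regression equation can be rearranged as
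\begin{align*}
h(X)=\beta D-\bigl(Y-f(X,0)\bigr)+E.
\end{align*}
Among the treated, the three terms on the right have means $\beta$, $\tau$, and $0$. Among the untreated, all three have mean $0$. This proves the representation, which we state in Section \ref{sec:representation}. The original proof, a lemma on group means followed by a chain of five equalities, is already short, so the saving at this step is modest.

More is saved in the bounds of Section \ref{sec:bounds} and Appendix \ref{sec:additional}. The original Kolmogorov-Smirnov bound passes to Riemann-Stieltjes integrals, integrates by parts on bounded intervals, and removes the boundary terms by a limit. We use Fubini's theorem once. The original Wasserstein and L\'evy-Prokhorov bounds invoke Kantorovich-Rubinstein duality and a comparison theorem for probability metrics. We use only the definitions of the two distances.

The largest saving is in Section \ref{sec:design}, which turns the bounds into confidence intervals on a selected subsample. There, the consistency of the variance estimator originally takes three lemmas and a further argument in an online appendix. Our proof takes about a page and uses no lemma. One qualification applies to this part. The original proof asserts that no unit is used as a neighbor more than a fixed number of times. Its assumptions do not imply this, and without some such restriction the result is false (Proposition \ref{prop:reuse}). We therefore assume that no unit is used by a positive fraction of the subsample. The representation and the bounds need no such condition.

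Propositions 1--4 and Corollaries 1--7 carry the same numbers as in \citet{Choi2025}. We use none of that paper's results in proving them.

\subsection{Related literature}

Writing a bias as an imbalance is familiar from the weighting literature. The closest identity we know is in \citet[equation (10)]{BenMichael2021}, where the error of an augmented weighting estimator is split into the imbalance in the regression error and two other terms. Proposition \ref{prop:representation} is a population analogue with uniform weights, but that route requires first rewriting $\beta$ as an augmented estimand. \citet{Kallus2020} and \citet{ArmstrongKolesar2021} study worst-case bias over Lipschitz and other classes, and \citet{ChattopadhyayZubizarreta2023} derive the weights implicit in a regression. Our argument needs neither the weights nor a formula for $\beta$.

The tools behind the bounds are classical. Corollary \ref{cor:KS} is a form of Koksma's inequality \citep[Chapter 2]{KuipersNiederreiter1974}. Corollary \ref{cor:MKW} is the elementary half of Kantorovich-Rubinstein duality; the online appendix of \citet{Choi2025} uses couplings in the same way for variants of the bounds. Corollary \ref{cor:LP} uses the usual integration over level sets. For Corollaries \ref{cor:MD}--\ref{cor:DR} and Propositions \ref{prop:consistency}--\ref{prop:normality}, our arguments are condensed forms of the original ones, included to keep the paper self-contained.

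Inference for conditional regression estimands, and the variance estimator studied here, are due to \citet{AbadieImbensZheng2014}; see \citet{GaoDing2026} for recent work on fixed and mixed regressors. The lemmas of \citet{Choi2025} follow the former paper and \citet{AbadieImbens2008}, on which the corresponding lemma of \citet{ArmstrongKolesar2021} is also based. From this line of work we take the second-moment approach and its two inputs: neighbors are close on average, and few units share one. We shorten it by centering the summands, so that most covariances vanish and the rest need only be counted. The pigeonhole and counting arguments that we use are themselves textbook devices.

\section{Framework}

Let $Y\in\mathbb R$ be an outcome, $X\in\mathbb R^p$ a vector of controls, and $D\in\{0,1\}$ a treatment indicator. Write $G^d$ for the distribution of $X$ given $D=d$, $\mathcal X^d$ for its support, and $\mathcal X\equiv\mathcal X^0\cup\mathcal X^1$. Let $g^d$ be the density of $G^d$ with respect to a common dominating measure $\mu$. Write $F$ for the conditional distribution of $Y$ given $(X,D)$, and $f(x,d)$ for its mean, specified on $\mathcal X\times\{0,1\}$. The target is
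\begin{align}
\tau\equiv\Exp[Y-f(X,0)\mid D=1], \label{eq:tau}
\end{align}
which is taken to exist and be finite. Under unconfoundedness, it is the average treatment effect on the treated.

For a vector-valued covariate function $s$, the researcher's regression is
\begin{align}
Y=\alpha+\beta D+s(X)'\gamma+E. \label{eq:model}
\end{align}
Collect the regressors in $Z\equiv(1,D,s(X)')'$.

\begin{assume}\label{ass:regularity}
$\|Z\|^2$ and $\|ZE\|$ are integrable, $\Exp[ZZ']$ is positive definite, and $\Exp[ZE]=\mathbf 0$.
\end{assume}

\paragraph{Example 1} Let $G^d$ put mass $q_d/2$ on each of $\pm1$ and the rest on $0$, where $q_d\in(0,1)$. Let $f(x,d)=x^2$ and $s(x)=x$. Then $\tau=0$. By symmetry $\gamma=0$, so $\alpha=q_0$ and $\beta=q_1-q_0$. \qed

\section{Bias representation}\label{sec:representation}

Define the misspecification function on $\mathcal X$ by
\begin{align*}
h(x)\equiv f(x,0)-\alpha-s(x)'\gamma.
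\end{align*}

\begin{prop}\label{prop:representation}
Under Assumption \ref{ass:regularity}, $\int h\,\dd G^1=\beta-\tau$ and $\int h\,\dd G^0=0$. Hence,
\begin{align}
\beta-\tau=\int h\,\dd(G^1-G^0)=\int h\,(g^1-g^0)\,\dd\mu. \label{eq:representation}
\end{align}
\end{prop}

The model is thus correct on average among the untreated, and the bias is its average error when it is extrapolated to the treated.

\paragraph{Example 1 (continued)} Here $h(x)=x^2-q_0$. Its mean is $0$ under $G^0$ and $q_1-q_0$ under $G^1$. \qed

\section{Bias bounds}\label{sec:bounds}

A coupling is a pair of random vectors $(X^1,X^0)$ with marginal distributions $G^1$ and $G^0$. For every coupling, equation \eqref{eq:representation} reads
\begin{align}
\beta-\tau=\Exp[h(X^1)-h(X^0)]. \label{eq:coupling}
\end{align}
Each bound in this section follows by inserting a pointwise description of the increment of $h$.\footnote{In the proofs we take $m$ and $c$ to be finite. If one is infinite and the other is zero, then $h$ is constant or $G^1=G^0$, and equation \eqref{eq:representation} gives $\beta=\tau$.}

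\subsection{Kolmogorov-Smirnov bound}

Let $p=1$. Let $m^{\KS}$ be the infimum of the total variations of the bounded continuous extensions of $h$ to $\mathbb R$, with $\inf\emptyset=\infty$. Let $c^{\KS}\equiv\sup_t|G^1(t)-G^0(t)|$, where $G^d(\cdot)$ is the distribution function.

\begin{cor}\label{cor:KS}
Under Assumption \ref{ass:regularity}, $|\beta-\tau|\leq m^{\KS}c^{\KS}$.
\end{cor}

\subsection{Monge-Kantorovich/Wasserstein bound}

Let $m^{\MKW}\equiv\|h\|_{\Lip}$ be the Lipschitz seminorm of $h$ on $\mathcal X$, and let $c^{\MKW}$ be the infimum of $\Exp\|X^1-X^0\|$ over all couplings.

\begin{cor}\label{cor:MKW}
Under Assumption \ref{ass:regularity}, $|\beta-\tau|\leq m^{\MKW}c^{\MKW}$.
\end{cor}

\subsection{Mean difference bound}

Let $\mathcal X$ be finite, and let $r(x)$ be a vector of summaries. Put $c^{\MD}\equiv|\int r\,\dd(G^1-G^0)|$, with absolute values taken componentwise. For $\sigma=\pm1$, take any vector $\zeta_\sigma$ and nonnegative slack functions $\xi_\sigma^1,\xi_\sigma^0$ such that
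\begin{align}
\sigma h\leq\sigma r'\zeta_\sigma+\xi_\sigma^1\ \text{ on }\mathcal X^1,
\qquad
\sigma h\geq\sigma r'\zeta_\sigma-\xi_\sigma^0\ \text{ on }\mathcal X^0. \label{eq:constraints}
\end{align}
\citet{Choi2025} selects them by a convex program with these constraints.

\begin{cor}\label{cor:MD}
Under Assumption \ref{ass:regularity}, for $\sigma=\pm1$,
\begin{align*}
\sigma(\beta-\tau)\leq|\zeta_\sigma|'c^{\MD}+\int\xi_\sigma^1\,\dd G^1+\int\xi_\sigma^0\,\dd G^0.
\end{align*}
\end{cor}

\paragraph{Example 1 (continued)} We have $(m^{\KS},c^{\KS})=(2,|q_1-q_0|/2)$ and $(m^{\MKW},c^{\MKW})=(1,|q_1-q_0|)$, so both bounds are attained. So is the mean difference bound, with $r(x)=(1,x^2)'$, $\zeta_\sigma=(-q_0,1)'$, and no slack. \qed

\section{Role of design phase}\label{sec:design}

We now condition on the design $\{(X_i,D_i)\}_{i\in\mathcal S}$ of a random sample $\mathcal S$. The outcomes are then independent, and $Y_i$ has the distribution that $F$ assigns to $(X_i,D_i)$. All probabilities below are conditional, and limits are taken along a fixed sequence of designs as $|\mathcal S|\to\infty$, with the dimensions of $X$ and $Z$ fixed.

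\subsection{Estimand adjustment}

The design phase selects a subsample $\mathcal S^*\subseteq\mathcal S$, whose units we label $1,\dots,n$. Define
\begin{align*}
\Gamma\equiv\frac1n\sum_iZ_iZ_i',\qquad
\hat\theta\equiv\Gamma^{-1}\frac1n\sum_iZ_iY_i,\qquad
\theta^*\equiv\Gamma^{-1}\frac1n\sum_iZ_if(X_i,D_i).
\end{align*}
Let $\hat\beta$ and $\beta^*$ be the second components of $\hat\theta$ and $\theta^*$, and let $U_i\equiv Y_i-f(X_i,D_i)$.

\begin{assume}[Choi's Assumptions 3--6 and 8]\label{ass:design}
$\mathcal S^*$, $s$, and $F$ are functions of the design, $n\to\infty$, and $\liminf\lambda_{\min}[\Gamma]>0$.
\end{assume}

\begin{assume}[Choi's Assumption 7]\label{ass:second}
$\max_i\Exp\|Z_iU_i\|^2=O(1)$.
\end{assume}

\begin{prop}\label{prop:consistency}
Under Assumptions \ref{ass:design} and \ref{ass:second}, $\hat\theta-\theta^*\to_p\mathbf 0$.
\end{prop}

\subsection{Estimand assessment via covariate balance}

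Consider the population in which $(X,D)$ is drawn uniformly from the subsample and $Y$ is drawn from $F$. When $\Gamma$ is nonsingular, it satisfies Assumption \ref{ass:regularity} with coefficient vector $\theta^*$. Its target $\tau^*$ is the average of $f(X_i,1)-f(X_i,0)$ over the treated units of $\mathcal S^*$. Section \ref{sec:bounds} therefore gives bounds of the form
\begin{align}
|\beta^*-\tau^*|\leq m^*c^*, \label{eq:subsample}
\end{align}
plus the slack terms in the case of Corollary \ref{cor:MD}. The imbalance $c^*$ is now computable from the design.

\subsection{Inference for adjusted estimand}

Let $\Delta\equiv n^{-1}\sum_iZ_iZ_i'\Exp[U_i^2]$ and $\Sigma\equiv\Gamma^{-1}\Delta\Gamma^{-1}$.

\begin{assume}[Choi's Assumptions 9--10]\label{ass:lyapunov}
$\liminf\lambda_{\min}[\Delta]>0$, and $\max_i\Exp\|Z_iU_i\|^{2+\delta}=O(1)$ for some $\delta>0$.
\end{assume}

\begin{prop}\label{prop:normality}
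Under Assumptions \ref{ass:design} and \ref{ass:lyapunov}, $\Sigma^{-1/2}\sqrt n(\hat\theta-\theta^*)\to_d\mathcal N(\mathbf 0,I)$.
\end{prop}

To estimate $\Sigma$, one compares each unit with a nearby one. Let $\mathbb X^d\equiv\{X_i:i\leq n,\ D_i=d\}$, and write $Z_{(j)}$ for the $j$th component of $Z$.

\begin{assume}[Choi's Assumption 11]\label{ass:metric}
There are a fixed constant $C_0$ and a metric $\psi$ on $\mathbb R^p$ with $\psi(x,y)\leq C_0\|x-y\|$ such that the following holds for $d\in\{0,1\}$. The Euclidean diameter of $\mathbb X^d$ is at most $C_0$. For all $j,k$ and all integers $0\leq a,b\leq2$ and $0\leq u\leq a+b$, the function
\begin{align*}
x\mapsto\Exp_F\bigl[Z_{(j)}^aZ_{(k)}^b(Y-Z'\theta^*)^u\bigm|X=x,D=d\bigr]
\end{align*}
is bounded by $C_0$ and is $C_0$-Lipschitz with respect to $\psi$ on $\mathbb X^d$.\footnote{Zero exponents are included, as they are in the original proofs.}
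\end{assume}

Fix $\kappa>0$. Let $\ell(i)$ be a unit $j\neq i$ that minimizes $\psi(X_i,X_j)+\kappa|D_i-D_j|$, with ties broken by a rule that depends only on the design. With $\hat V_i\equiv Z_i(Y_i-Z_i'\hat\theta)$, put
\begin{align*}
\hat\Delta\equiv\frac1{2n}\sum_i(\hat V_i-\hat V_{\ell(i)})(\hat V_i-\hat V_{\ell(i)})',\qquad
\hat\Sigma\equiv\Gamma^{-1}\hat\Delta\Gamma^{-1}.
\end{align*}
Let $K\equiv\max_j|\{i:\ell(i)=j\}|$ be the largest number of times that one unit is used.

\begin{assume}\label{ass:reuse}
$K/n\to0$.
\end{assume}

This assumption is not stated in \citet{Choi2025}. The proof of Lemma 3 there relies on the stronger claim that $K$ is at most a constant, the kissing number.

\begin{prop}\label{prop:variance}
Under Assumptions \ref{ass:design}, \ref{ass:metric}, and \ref{ass:reuse}, $\hat\Sigma-\Sigma\to_p\mathbf 0$.
\end{prop}

Let $se\equiv(\hat\Sigma_{22}/n)^{1/2}$. Let $\Phi$ be the standard normal distribution function, and $z_u\equiv\Phi^{-1}(u)$.

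\begin{cor}\label{cor:inference}
Suppose that Assumptions \ref{ass:design} and \ref{ass:lyapunov}--\ref{ass:reuse} hold, and that $B\geq|\beta^*-\tau^*|$. Then, for every $z\in\mathbb R$,
\begin{align*}
\limsup\Pr\biggl[\frac{\hat\beta-\tau^*+B}{se}\leq z\biggr]\leq\Phi(z)\leq\liminf\Pr\biggl[\frac{\hat\beta-\tau^*-B}{se}\leq z\biggr].
\end{align*}
In particular, the interval $\hat\beta\pm(z_{1-\epsilon/2}\,se+B)$ covers $\tau^*$ with probability at least $1-\epsilon-o(1)$.
\end{cor}

By inequality \eqref{eq:subsample}, one may take $B=mc^*$ for any $m\geq m^*$. The original statement is the case $B=m^*c^*$, written there as $v/\sqrt n$.

Our last result shows that Assumption \ref{ass:reuse} is harmless for the usual distances, such as the Euclidean and Mahalanobis ones, but cannot be omitted in general.

\begin{prop}\label{prop:reuse}
\emph{(a)} Suppose that $\psi$ comes from a norm, and that units with identical $(X_i,D_i)$, if there are any, are matched to one another in a cycle. Then $K\leq3^{p+1}+1$.

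\emph{(b)} Under Assumptions \ref{ass:design}--\ref{ass:metric} alone, the conclusions of Proposition \ref{prop:variance} and Corollary \ref{cor:inference} can fail, even when every unit has a unique nearest neighbor.
\end{prop}

The rule for ties in part (a) matters. If the controls take finitely many values and ties go to the smallest index, then $K$ is of order $n$.

\section{Conclusion}

The link between covariate balance and regression bias rests on one fact: the regression error has mean zero in each treatment group. The bounds then follow by elementary integration. Inference with nearest-neighbor standard errors is nearly as direct, provided that no unit serves as the neighbor of a positive fraction of the subsample.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:representation}}

By Assumption \ref{ass:regularity}, $Y$ and $E$ are integrable, both groups have positive probability, and $\Exp[DE]=\Exp[(1-D)E]=0$. By equation \eqref{eq:model},
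\begin{align*}
h(X)=\beta D-\bigl(Y-f(X,0)\bigr)+E.
\end{align*}
Given $D=1$, the right-hand side has mean $\beta-\tau+0$, by the definition of $\tau$. Given $D=0$, it has mean $0-0+0$, by the definition of $f$. \qed

\subsection{Proof of Corollary \ref{cor:KS}}

A continuous extension $\bar h$ of finite variation defines an atomless signed measure $\dd\bar h$ with the same total variation, and
\begin{align*}
h(X^1)-h(X^0)=\int\bigl(\mathbf 1\{X^0\leq t\}-\mathbf 1\{X^1\leq t\}\bigr)\,\dd\bar h(t).
\end{align*}
By equation \eqref{eq:coupling} and Fubini's theorem, $\beta-\tau=\int(G^0(t)-G^1(t))\,\dd\bar h(t)$. In absolute value, this is at most $c^{\KS}$ times the total variation of $\bar h$. Take the infimum over $\bar h$. \qed

\subsection{Proof of Corollary \ref{cor:MKW}}

By equation \eqref{eq:coupling}, $|\beta-\tau|\leq\|h\|_{\Lip}\Exp\|X^1-X^0\|$. Take the infimum over couplings. \qed

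\subsection{Proof of Corollary \ref{cor:MD}}

Subtracting the inequalities \eqref{eq:constraints} gives
\begin{align*}
\sigma\bigl(h(X^1)-h(X^0)\bigr)\leq\sigma\bigl(r(X^1)-r(X^0)\bigr)'\zeta_\sigma+\xi_\sigma^1(X^1)+\xi_\sigma^0(X^0).
\end{align*}
Take expectations. The first term on the right has mean at most $|\zeta_\sigma|'c^{\MD}$. \qed

\subsection{Proof of Proposition \ref{prop:consistency}}

We have $\hat\theta-\theta^*=\Gamma^{-1}n^{-1}\sum_iZ_iU_i$, where the summands are independent and centered. Hence $\Exp\|\hat\theta-\theta^*\|^2\leq\lambda_{\min}[\Gamma]^{-2}n^{-2}\sum_i\Exp\|Z_iU_i\|^2=O(1/n)$. \qed

\subsection{Proof of Proposition \ref{prop:normality}}

Let $a\neq\mathbf 0$ be a nonrandom vector, which may vary with $n$, and put $b\equiv\Gamma^{-1}a$. The variables $b'Z_iU_i/\sqrt{n\,b'\Delta b}$ are independent and centered, and their variances sum to one. Their absolute moments of order $2+\delta$ sum to at most
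\begin{align*}
n^{-\delta/2}\lambda_{\min}[\Delta]^{-1-\delta/2}\max_i\Exp\|Z_iU_i\|^{2+\delta}\to0.
\end{align*}
By Lyapunov's central limit theorem, their sum is asymptotically standard normal, that is,
\begin{align}
\frac{\sqrt n\,a'(\hat\theta-\theta^*)}{\sqrt{a'\Sigma a}}\to_d\mathcal N(0,1). \label{eq:clt}
\end{align}
Take $a=\Sigma^{-1/2}t$ for each fixed unit vector $t$, and apply the Cram\'er-Wold device. \qed

\subsection{Proof of Proposition \ref{prop:variance}}

Matrix norms are Frobenius norms, and $C$ denotes constants that do not depend on $n$. Let $V_i\equiv Z_i(Y_i-Z_i'\theta^*)$, $M_i\equiv\Exp V_i$, and $\Omega_i\equiv\Var V_i$. The $V_i$ are independent and $V_i-M_i=Z_iU_i$, so $\Delta=n^{-1}\sum_i\Omega_i$. By Assumption \ref{ass:metric}, $\|Z_i\|$ and $\Exp\|V_i\|^4$ are bounded, and $M_i$ and $\Omega_i=\Exp[V_iV_i']-M_iM_i'$ are bounded and $\psi$-Lipschitz in $X_i$ within each treatment group. Put
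\begin{align*}
T_i\equiv\tfrac12(V_i-V_{\ell(i)})(V_i-V_{\ell(i)})',\qquad\bar T\equiv\frac1n\sum_iT_i.
\end{align*}

\paragraph{Mean} Since $\ell(i)\neq i$,
\begin{align*}
\Exp T_i-\Omega_i=\tfrac12(\Omega_{\ell(i)}-\Omega_i)+\tfrac12(M_i-M_{\ell(i)})(M_i-M_{\ell(i)})'.
\end{align*}
This has norm at most $C$, and at most $C\psi(X_i,X_{\ell(i)})$ if $D_i=D_{\ell(i)}$. Fix $\eta\in(0,\kappa)$. Each $\mathbb X^d$ has bounded diameter and $\psi(x,y)\leq C_0\|x-y\|$, so a cubic grid divides each group into at most $N_\eta$ cells of $\psi$-diameter at most $\eta$, where $N_\eta$ does not depend on $n$. At most $2N_\eta$ units are alone in their cells. Every other unit has its neighbor within distance $\eta<\kappa$, and hence in its own group. Therefore,
\begin{align*}
\|\Exp\bar T-\Delta\|\leq C\eta+CN_\eta/n.
\end{align*}
As $\eta$ is arbitrary, $\Exp\bar T-\Delta\to\mathbf 0$.

\paragraph{Variance} $T_i$ and $T_k$ are independent unless the pairs $\{i,\ell(i)\}$ and $\{k,\ell(k)\}$ meet. A unit belongs to at most $K+1$ of the $n$ pairs, so each pair meets at most $2(K+1)$ of them, itself included. Since $\Exp\|T_i\|^2\leq C$, every covariance is bounded. Thus,
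\begin{align*}
\Exp\|\bar T-\Exp\bar T\|^2\leq C(K+1)/n\to0.
\end{align*}

\paragraph{Estimated residuals} The moment bounds above imply Assumption \ref{ass:second}, so $e\equiv\|\hat\theta-\theta^*\|\to_p0$ by Proposition \ref{prop:consistency}. For every $i$, $\|\hat V_i-V_i\|=\|Z_iZ_i'(\hat\theta-\theta^*)\|\leq Ce$. Hence,
\begin{align*}
\|\hat\Delta-\bar T\|\leq Ce\Bigl(e+\frac1n\sum_i\|V_i-V_{\ell(i)}\|\Bigr)\to_p0,
\end{align*}
because the average in parentheses has bounded expectation.

The three steps give $\hat\Delta-\Delta\to_p\mathbf 0$. The result follows since $\Gamma^{-1}$ is bounded. \qed

\subsection{Proof of Corollary \ref{cor:inference}}

Let $b$ be the second column of $\Gamma^{-1}$. By the preceding proof,
\begin{align*}
\biggl|\frac{\hat\Sigma_{22}}{\Sigma_{22}}-1\biggr|=\frac{|b'(\hat\Delta-\Delta)b|}{b'\Delta b}\leq\frac{\|\hat\Delta-\Delta\|}{\lambda_{\min}[\Delta]}\to_p0.
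\end{align*}
With equation \eqref{eq:clt}, this gives $(\hat\beta-\beta^*)/se\to_d\mathcal N(0,1)$. All the claims now follow from $\hat\beta-\tau^*-B\leq\hat\beta-\beta^*\leq\hat\beta-\tau^*+B$. \qed

\subsection{Proof of Proposition \ref{prop:reuse}}

\paragraph{Part (a)} This is the classical packing argument. The matching distance between the points $W_i\equiv(X_i',D_i)'$ comes from a norm $N$ on $\mathbb R^{p+1}$. Fix $j$. At most one unit located at $W_j$ is matched to $j$. Suppose that $i\neq k$ are located elsewhere and are both matched to $j$. Put $a\equiv W_i-W_j$ and $b\equiv W_k-W_j$, labeled so that $N(a)\geq N(b)>0$. Since $j$ is a nearest neighbor of $i$, $N(a-b)\geq N(a)$. By the triangle inequality,
\begin{align*}
N\biggl(\frac a{N(a)}-\frac b{N(b)}\biggr)\geq\frac{N(a-b)-(N(a)-N(b))}{N(b)}\geq1.
\end{align*}
The open balls of radius $1/2$ around these unit vectors are therefore disjoint, and they lie in a ball of radius $3/2$. Comparing volumes, there are at most $3^{p+1}$ of them.

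\paragraph{Part (b)} Let $p=1$, $Z=(1,D)'$, and $\kappa>3/2$. Place one untreated unit at each of $0,2^{-1},\dots,2^{-k}$, and one treated unit at each of $0,2^{-1},\dots,2^{-k-1}$, where $k\to\infty$. Let $Y_i=X_i+U_i$, where the $U_i$ are independent and equal $0$, $1$, and $-1$ with probabilities $0.9$, $0.05$, and $0.05$. Define the metric
\begin{align*}
\psi(x,y)\equiv|x-y|+8\sum_{j\geq1}|\phi_j(x)-\phi_j(y)|,\qquad
\phi_j(x)\equiv\max\{2^{-j-2}-|x-2^{-j}|,0\}.
\end{align*}
The $\phi_j$ are $1$-Lipschitz and have disjoint supports, so $|x-y|\leq\psi(x,y)\leq9|x-y|$. The matrix $\Gamma$ has a positive definite limit, $\Delta=0.1\,\Gamma$, and the moments in Assumption \ref{ass:metric} are polynomials in $x$ with bounded coefficients. Thus Assumptions \ref{ass:design}--\ref{ass:metric} hold.

For distinct nonzero design points $x$ and $y$,
\begin{align*}
\psi(x,0)=3x<\kappa\qquad\text{and}\qquad\psi(x,y)=|x-y|+2x+2y>3x.
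\end{align*}
So all nearest neighbors are unique, and every unit away from $0$ is matched to the unit of its own group at $0$.

Condition on the event that both units at $0$ have $U_i=0$, which has probability $0.81$. For every other unit, $\hat V_i-\hat V_{\ell(i)}=Z_i(X_i+U_i)$. Since $\sum_iX_i\leq2$, the law of large numbers gives $\hat\Delta-\Delta/2\to_p\mathbf 0$. Hence $\hat\Sigma$ is inconsistent.

Fixing two bounded errors does not affect the limit \eqref{eq:clt}, so given the same event, $(\hat\beta-\beta^*)/se\to_d\mathcal N(0,2)$. In the Wasserstein bound, $m^*=1$ and $0<c^*\leq1/(k+2)$, so $B=m^*c^*$ is negligible relative to $se$. The upper limit of the coverage of the nominal 95\% interval is therefore at most $1-0.81\cdot2\Phi(-z_{0.975}/\sqrt2)<0.87$. \qed

\section{Three additional bounds}\label{sec:additional}

\subsection{Total variation bound}

\begin{cor}\label{cor:TV}
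Under Assumption \ref{ass:regularity}, $|\beta-\tau|\leq\|h\|_{L^\infty(\mu)}\int|g^1-g^0|\,\dd\mu$.
\end{cor}

\begin{proof}
Apply H\"older's inequality to equation \eqref{eq:representation}.
\end{proof}

\subsection{Density ratio bound}

Let $\dd G^1=w\,\dd G^0+\dd G^\perp$ be the Lebesgue decomposition of $G^1$ with respect to $G^0$.

\begin{cor}\label{cor:DR}
Under Assumption \ref{ass:regularity}, $|\beta-\tau|\leq\|h\|_{L^2(G^0)}\|w-1\|_{L^2(G^0)}+|\int h\,\dd G^\perp|$.
\end{cor}

\begin{proof}
By equation \eqref{eq:representation}, $\beta-\tau=\int h(w-1)\,\dd G^0+\int h\,\dd G^\perp$. Apply the Cauchy-Schwarz inequality to the first integral.
\end{proof}

\subsection{L\'evy-Prokhorov bound}

Let $\rho$ be the infimum of those $\eta>0$ for which $G^1[A]\leq G^0[A^\eta]+\eta$ for all Borel sets $A$, where $A^\eta$ is the $\eta$-neighborhood of $A$. Let $L\equiv\|h\|_{\Lip}$ and $H\equiv\sup_{\mathcal X}|h|$.

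\begin{cor}\label{cor:LP}
Under Assumption \ref{ass:regularity}, $|\beta-\tau|\leq2(L+H)\rho$.
\end{cor}

\begin{proof}
We may take $L$ and $H$ to be finite. For $\eta>\rho$, the choice $A=\{x\in\mathcal X:h(x)>t\}$ gives $G^1[h>t]\leq G^0[h+L\eta\geq t]+\eta$. Integrating over $t\in[-H,H]$,
\begin{align*}
\int h\,\dd G^1+H\leq\int h\,\dd G^0+L\eta+H+2H\eta.
\end{align*}
Thus $\beta-\tau\leq(L+2H)\eta$. Repeat with $-h$ in place of $h$, and let $\eta\downarrow\rho$.
\end{proof}

\end{document}
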